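# Identifiability analysis for multi-temperature drifting with Laplace and Gaussian kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** A drifting model trains a generator until the mean shift field of its samples agrees with that of the data. For one Laplace kernel, this agreement is known to force the two distributions to be equal. The method, however, adds up the fields of several temperatures, and identifiability of such sums has been open. We show that it fails in *every dimension* and for *any three or more temperatures*, once the lowest temperature has a sufficiently large weight. There are then infinitely many densities with exactly the same field on the whole space. They are pairwise almost singular and escape to infinity. In contrast, sums of Gaussian fields identify every distribution for almost all weights.

**Contents.** 1. Introduction. 2. Mathematical description of the drifting field. 3. Main steps in the construction. 4. Statement of the main theorem. 5. Bessel kernels and their connections to Laplace fields. 6. Details of the proof of Lemma 1 and hence of Theorem 1. 7. Restoring identifiability with Gaussian kernels and gradient fields.

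## 1. Introduction

Drifting [1] is a method for training one-step generative models. It is built on the mean shift vector [7, 8], which points from a location to a kernel-weighted average of the surrounding samples. Each generated sample is moved along the mean shift vector of the data and against that of the model.

The two vectors cancel when the model equals the data distribution. The converse is called *identifiability*, and it is what makes a vanishing drift evidence of successful training. Deng et al. [1] raise the question of when it holds, and give a heuristic argument under non-degeneracy assumptions. The question has since been answered for the standard kernels at a single temperature. This paper treats sums over several temperatures.

### 1.1. Relevance of multi-temperature Laplace fields

The kernel of [1] is the Laplace kernel $e^{-|x|/\tau}$, whose bandwidth $\tau$ is called the temperature. To reduce the dependence on this parameter, the implementation rescales the fields at $\tau=0.02,\,0.05,\,0.2$ by positive factors and adds them.

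If one added the squared *losses* of these fields, identifiability would follow from the single-temperature case. When the *fields* are added, errors at different temperatures may cancel. The issue is whether they can cancel exactly, at every point of the space at once.

### 1.2. Summary of the main result

Theorem 1 shows that they can. Fix any dimension and any three or more temperatures. For all sufficiently small weights on the higher temperatures, in any fixed proportions, we construct densities $q_0,q_1,q_2,\dots$ with the same summed field. They concentrate on disjoint spherical shells. Thus an arbitrarily small admixture of two more temperatures destroys the identifiability of the Laplace field. Corollary 1 gives the same conclusion for certain sums with equal weights.

### 1.3. Comparison with recent work: scope and limitations in terms of weights and kernels

For one Gaussian kernel, the drift is a difference of smoothed scores, and identifiability follows; see [3]. Lee and Chun [2] prove identifiability for one Laplace or Matérn kernel. They also exhibit sequences whose drift *tends* to zero while mass escapes. In our examples the drift *equals* zero. We use their elliptic relation between the Laplace kernel and its companion function, recalled in (6).

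Franz et al. [4] and Esteban-Casadevall et al. [5] obtain identifiability for further kernels by replacing the field with a gradient. Kazanskii et al. [6] give a local criterion for the Gaussian field, and point out that their proof does not cover mixtures of bandwidths. To our knowledge, no earlier work decides whether positive sums of these fields are identifiable.

Our theorem concerns population fields with fixed weights, and it rules out any identifiability theorem valid for all positive weights. It does *not* decide every particular choice of weights. In particular, it does not cover equal weights on three prescribed temperatures, or the data-dependent normalizations and minibatch estimator of [1]. The case of exactly two Laplace temperatures also remains open.

### 1.4. Identifiability for Gaussian kernels and gradient fields

Theorem 2 shows that Gaussian sums are identifiable for almost all weights. They are also identifiable whenever there are two temperatures, or the lowest temperature dominates. The last two statements hold for the gradient version of the Laplace field as well. So in the small-weight regime of Theorem 1, the gradient modification of [5] repairs the failure.

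### 1.5. How the paper is organized

Section 2 defines the fields. Section 3 is an informal guide to the construction, and the proofs do not depend on it. Section 4 states the main theorem and reduces it to a lemma. Section 5 collects two tools, and Section 6 proves the lemma. Section 7 contains the positive results.

## 2. Mathematical description of the drifting field

Let $k_\tau(x)=C_d\tau^{-d}e^{-|x|/\tau}$ be the Laplace kernel on $\mathbb R^d$, normalized to have integral one. The mean shift field of a nonzero finite measure $p$ is

$$
V_\tau[p](x):=\frac{\int k_\tau(x-x')\,(x'-x)\,p(dx')}{\int k_\tau(x-x')\,p(dx')}. \tag{1}
$$

It does not change when $p$ is multiplied by a positive constant. Given temperatures $0<\tau_0<\dots<\tau_J$ and positive weights $w_0,\dots,w_J$, put

$$
M[p]:=\sum_{j=0}^J w_jV_{\tau_j}[p]. \tag{2}
$$

The drift of a model $q$ toward a target $p$ is $M[p]-M[q]$, and the population training loss is its squared $L^2(q)$ norm. We call $M$ *identifiable* if, for probability measures, $M[p]=M[q]$ on all of $\mathbb R^d$ implies $p=q$.

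## 3. Main steps in the construction

We use radial densities whose logarithms vary on a long scale $L$. The higher temperatures have weights of order $\kappa/L$, where $\kappa$ is small.

**Step 1:** The log-density has slope below $1/\tau_0$. The field at temperature $\tau_0$ is therefore local, and it increases with this slope. A change in the other fields can be cancelled by changing the slope.

**Step 2:** In some regions the slope exceeds $1/\tau_1$. There the fields at higher temperatures point to distant peaks and have size of order $L$. A switch from one peak to another thus calls for a slope correction of order $\kappa$.

**Step 3:** Place a small peak between two larger ones, just too low to attract the field at temperature $\tau_1$. Suppose it is raised until it does attract that field. The resulting slope correction raises the right peak relative to the left one. This moves the point where the field at temperature $\tau_2$ switches peaks. The correction for that move raises the middle peak relative to the right one, which sustains the original change.

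**Takeaway:** One arrangement of three peaks has two states with the same summed field. We repeat the arrangement along the radius. Changing the state of the first $n$ copies moves almost all the mass to the end of the $n$th copy.

## 4. Statement of the main theorem

**Theorem 1.** *Let $d\ge1$, $J\ge2$, $0<\tau_0<\dots<\tau_J$ and $c_1,\dots,c_J>0$. There are $\kappa,\varepsilon_0>0$ with the following property. Let $0<\varepsilon<\varepsilon_0$, put $L=\kappa/\varepsilon$, and let*

$$
M=V_{\tau_0}+\varepsilon\sum_{j=1}^Jc_jV_{\tau_j}.
$$

*Then there are positive, continuous, radially symmetric probability densities $q_0,q_1,\dots$ with exponentially decaying tails such that, for every $n$,*

$$
M[q_n]=M[q_0]\ \text{ on }\mathbb R^d,
\qquad
q_n\Big\{x:\Big|\frac{|x|}{\tau_0}-2nL\Big|\ge L\Big\}\le e^{-\kappa^2L/8}. \tag{3}
$$

*In particular, any two of them have total variation distance at least $1-2e^{-\kappa^2L/8}$.*

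The constants depend on the $c_j$ only through positive upper and lower bounds. Hence the set of non-identifiable weight vectors has nonempty interior.

By rescaling space, we take $\tau_0=1$ until the end of Section 6. The theorem is a consequence of the following lemma.

**Lemma 1.** *There are $\kappa,C>0$ such that the following holds for all large $L$, with $\varepsilon=\kappa/L$. For every $n\ge0$ there are a $1$-Lipschitz function $\Theta_n$ on $[0,\infty)$ and a positive, continuous, radial function $\tilde q_n$ such that $M[\tilde q_n]=M[\tilde q_0]$ and*

$$
\big|\log\tilde q_n(x)-L\Theta_n(|x|/L)\big|\le C\sqrt L,
\qquad
\Theta_n(t)\le\Theta_n(2n)-\frac{\kappa^2}{4}|t-2n|. \tag{4}
$$

*Proof of Theorem 1 from Lemma 1.* Normalize $\tilde q_n$ to a density $q_n$. Under $q_n$, the variable $t=|x|/L$ has density proportional to

$$
t^{d-1}\exp\big(L(\Theta_n(t)-\Theta_n(2n))+O(\sqrt L)\big).
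$$

The integral of this expression over $[2n+1/L,\,2n+2/L]$ is at least $(2n+1/L)^{d-1}e^{-O(\sqrt L)}$. Also $t/(2n+1/L)\le1+L|t-2n|$. The probability in (3) is therefore at most

$$
e^{O(\sqrt L)}\int_1^\infty(1+Ls)^{d-1}e^{-\kappa^2Ls/4}\,ds\le e^{-\kappa^2L/8}
$$

for large $L$, uniformly in $n$. ∎

## 5. Bessel kernels and their connections to Laplace fields

Put $a=(d+1)/2$ and $N=d+4$. Fix $\sigma\in(1/\tau_1,1)$ and let $\sigma'=(1+\sigma)/2$. We write $\partial^i$ for any partial derivative of order $i$. The norm $\|\cdot\|_m$ is the largest essential supremum of the weak derivatives of orders $0,\dots,m$. Constants $0<c\le1\le C$ depend only on $d$, $\sigma$, the temperatures and the $c_j$.

For $s>0$, the function $r\mapsto(1+r)^{-s}$ is completely monotone, with the representation

$$
(1+|\xi|^2)^{-s}=\frac1{\Gamma(s)}\int_0^\infty e^{-t|\xi|^2}e^{-t}t^{s-1}\,dt. \tag{5}
$$

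Thus (5) is the Fourier transform of a probability mixture of Gaussians, the *Bessel kernel* $B_s$ [9]. We set $B_0=\delta_0$. The moment generating function of $B_s$ is finite on the open unit ball, so $\int e^{\sigma'|x|}B_s(dx)<\infty$.

The Laplace kernel is $k_1=B_a$. Its companion $\Phi_\tau=(1+|x|/\tau)k_\tau/(2a)$ satisfies (cf. [2, 4])

$$
-xk_\tau=2a\tau^2\nabla\Phi_\tau,\qquad
\widehat k_\tau=(1+\tau^2|\xi|^2)^{-a},\qquad
\widehat\Phi_\tau=(1+\tau^2|\xi|^2)^{-a-1}. \tag{6}
$$

We will prescribe $W=\Phi_1*p$ and recover $p$ from it.

**Definition (Admissible functions).** A positive, integrable, radial function $W$ is *admissible* if $y=\nabla\log W$ satisfies $|y|\le\sigma'$ and $\|\nabla y\|_{N-1}\le\delta_*$. Here $\delta_*>0$ is a small constant fixed in the next proof.

**Proposition 1 (The fields in terms of $W$).** *Let $W$ be admissible, and put*

$$
p=(1-\Delta)^{a+1}W,\qquad z=\frac{(1-\Delta)W}{W}=1-\operatorname{div}y-|y|^2.
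$$

*Then $p$ is continuous, $cW\le p\le CW$, and $c\le z\le C$. For each $\tau>1$ there are a radial function $P>0$ and a radial vector field $Q$ such that*

$$
V_1[p]=2a\frac yz,\qquad
V_\tau[p]=2a\frac{y+Q}{z+P},\qquad
k_\tau*p=\tau^{-2a}W(z+P). \tag{7}
$$

*Let $\ell_\tau(x)$ be the mean of $|x'-x|$ under the density proportional to $k_\tau(x-x')p(x')$. With $C$ depending also on $\tau$,*

$$
\begin{aligned}
|\partial^iP|&\le CP &&(i\le N+1),\\
|\partial^iQ|+|\partial^i\operatorname{div}Q|&\le C(1+P)(1+\ell_\tau) &&(i\le N).
\end{aligned} \tag{8}
$$

*Proof.* Admissibility gives $|\partial^iW|\le CW$ for $i\le N+1$. Let $m=\lceil a\rceil+1$, so that $2m\le N$. The continuous function $(1-\Delta)^mW/W$ equals $(1-|y|^2)^m$ plus terms that each contain a derivative of $y$. For small $\delta_*$, it lies between two positive constants, and so does $z$. Now

$$
p=B_{m-a-1}*(1-\Delta)^mW,
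$$

and $\log W$ is $\sigma'$-Lipschitz. This proves the claims about $p$.

Put $\nu=1-\tau^{-2}$, and let $(a)_l$ denote the rising factorial. Define the finite positive measures

$$
\mu=\sum_{l\ge1}\frac{(a)_l}{l!}\nu^lB_{l-1},
\qquad
\mu'=\sum_{l\ge1}\frac{(a+1)_l}{l!}\nu^lB_l.
$$

With $\lambda=1+|\xi|^2$, we have $1+\tau^2|\xi|^2=\tau^2(\lambda-\nu)$. The binomial series gives

$$
\lambda+\widehat\mu=\lambda(1-\nu/\lambda)^{-a},\qquad
1+\widehat{\mu'}=(1-\nu/\lambda)^{-a-1}.
$$

Writing $U=\mu'*W$ and comparing Fourier transforms, we obtain

$$
\begin{aligned}
k_\tau*p&=\tau^{-2a}(zW+\mu*W),\\
\tau^2\Phi_\tau*p&=\tau^{-2a}(W+U),\\
\Delta U&=(1-\nu)U-\nu W-\mu*W.
\end{aligned}
$$

By (6), the identities (7) hold with $P=(\mu*W)/W$ and $Q=\nabla U/W$. The case $\tau=1$ corresponds to $\mu=\mu'=0$.

Since the measures are positive, $|\partial^i(\mu*W)|\le C\mu*W$ and $|\partial^iU|\le CU$ for $i\le N+1$. The formula for $\Phi_\tau$ gives

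$$
\frac{W+U}{W(z+P)}=\frac{\tau^2}{2a}\Big(1+\frac{\ell_\tau}{\tau}\Big).
$$

Hence $U/W\le C(1+P)(1+\ell_\tau)$. Finally, $\operatorname{div}Q=\Delta U/W-y\cdot Q$, and the expression for $\Delta U$ yields (8). ∎

**Quick check:** Formally taking $W=e^{s\cdot x}$ with $|s|<1/\tau$ in (7) gives $V_\tau=2a\tau^2s/(1-\tau^2|s|^2)$. This is the mean of the exponentially tilted Laplace kernel.

**Proposition 2 (A linear transport equation).** *There is $\delta_1=\delta_1(d)>0$ with the following property. Let $r\ge1$ be a function with $\|r\|_N\le C$, and let $b$ be a bounded vector field with $\|\nabla b\|_{N-1}\le\delta_1$. Every bounded $C^1$ solution of*

$$
r\zeta+b\cdot\nabla\zeta=f
$$

*satisfies $\|\zeta\|_0\le\|f\|_0$. If $\|f\|_N<\infty$, there is exactly one such solution, and $\|\zeta\|_N\le C'\|f\|_N$ with $C'=C'(d,C)$.*

*Proof.* Let $X_s(x)$ be the flow of $-b$. Integration along it shows that a bounded solution must be

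$$
\zeta(x)=\int_0^\infty\exp\Big(-\int_0^s r(X_{s'}(x))\,ds'\Big)f(X_s(x))\,ds. \tag{9}
$$

This gives uniqueness and the first bound. For smooth data, Gronwall's inequality and induction bound the derivatives of $X_s$ of orders $1,\dots,N$ by $Ce^{C_1\delta_1s}$, where $C_1$ depends only on $d$. The derivatives of the integrand up to order $N$ are then at most

$$
C(1+s)^Ne^{-s+C_2\delta_1s}\|f\|_N,
$$

where $C_2$ depends only on $d$. Choose $C_2\delta_1\le1/2$. Then (9) is a solution with the stated bound. General data follow by mollification. ∎

## 6. Details of the proof of Lemma 1 and hence of Theorem 1

The constants are chosen in the following order. First come $K\ge1$ in Section 6.3, and $A_1,A_2,A_3>0$ in Section 6.5, with $A_1\le1/4$ and $A_2\le A_3$. Next $\kappa$ is taken small, and finally $L$ is taken large. The constants $c,C$ do not depend on any of these.

The notation $o(1)$ refers to $L\to\infty$ at fixed $\kappa$. It is always uniform in $n$, in the cell, and in the vector fields defined below.

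### 6.1. The profile and its perturbations

Put

$$
h=\frac1{2\tau_J},\qquad s_j=\frac{1+h\tau_j}{2}\quad(1\le j\le J),\qquad s_*=\frac{s_1+s_2}{2}.
$$

Then $1/2<s_1<s_*<s_2<\dots<s_J\le3/4$. For $t\in[0,1]$, define

$$
\Psi(t)=\max\Big\{-\sigma t,\ \ -h-\frac{1-s_*}{\tau_1}-\kappa^3-\sigma|t-s_*|,\ \ -h-\sigma(1-t)\Big\}. \tag{10}
$$

Since $\sigma>1/\tau_1>h$ and $s_*>s_1$, the three terms are strictly largest at $0$, $s_*$ and $1$, respectively. We call these points the *peaks*. Extend $\Psi$ to $[0,\infty)$ by

$$
\Psi(t)=-h+(h-\kappa^2)(t-1)\quad(1\le t\le2),\qquad \Psi(t+2)=\Psi(t)-\kappa^2.
$$

The interval $[2i,2i+2]$ is the $i$th *cell*, for $i\ge0$.

Let $\psi_0$ be the convolution of $L\Psi(|x|/L)$ with a standard radial mollifier of radius $\sqrt L$, and let $y_0=\nabla\psi_0$. Then

$$
|\psi_0(x)-L\Psi(|x|/L)|\le\sqrt L,\qquad |y_0|\le\sigma,\qquad |\partial^iy_0|\le C_iL^{-i/2}.
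$$

We identify a radial vector field $\eta$ with its radial component. For such a field, put

$$
R_\eta(t)=\int_0^t\eta(Ls)\,ds,\qquad
\Psi_\eta=\Psi+R_\eta,\qquad
W_\eta(x)=\exp\big(\psi_0(x)+LR_\eta(|x|/L)\big).
$$

Thus $\nabla\log W_\eta=y_0+\eta$. In cell $i$ we record three increments:

$$
\begin{aligned}
\alpha_i&=R_\eta(2i+1)-R_\eta(2i),\\
\beta_i&=R_\eta(2i+s_*)-R_\eta(2i+1),\\
\gamma_i&=R_\eta(2i+2)-R_\eta(2i+1).
\end{aligned}
$$

Let $\mathcal K_n$ be the set of radial fields with $\|\eta\|_N\le K\kappa$ that satisfy:

- $|\gamma_i|\le\kappa^4$ in every cell;
- $\alpha_i\ge A_1\kappa$ and $A_2\kappa^2\le\beta_i\le A_3\kappa^2$ in the *active* cells $i<n$;
- $|\alpha_i|,|\beta_i|\le\kappa^4$ in the *inactive* cells $i\ge n$.

This set is convex. By the Arzelà–Ascoli theorem, it is compact for locally uniform convergence. Also $0\in\mathcal K_0$.

To see that every $\mathcal K_n$ is nonempty, let $t\mapsto\eta(Lt)$ consist of two smooth bumps in each active cell. The first lies in $2i+(0,s_*)$ and has integral $A_1\kappa+A_2\kappa^2$. The second lies in $2i+(s_*,1)$ and has integral $-A_2\kappa^2$. Their heights can be kept below $\kappa$, and their derivatives in $x$ are $o(1)$.

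Now fix $\eta\in\mathcal K_n$. Let $\Psi_\eta^+$ be obtained from $\Psi_\eta$ by replacing it with its chord on the first half of each cell. The slope of $\Psi_\eta^+$ lies in $[-3h/2,-h/2]$ on first halves and in $[h/2,3h/2]$ on second halves.

On a first half, the slope of $\Psi_\eta$ has absolute value at least $\sigma-K\kappa>1/\tau_1$. Hence $\Psi_\eta-\Psi_\eta^+$ is maximized at a peak. At the middle peak it equals $-(1-s_*)(1/\tau_1-h)+O(K\kappa)<0$. Both functions are $1$-Lipschitz and agree at the integers, so

$$
\Psi_\eta^+-1\le\Psi_\eta\le\Psi_\eta^+.
$$

The increment of $\Psi_\eta$ across a cell is $-\kappa^2+\alpha_i+\gamma_i$. This is at least $\kappa^2/2$ in an active cell, and at most $-\kappa^2/2$ in an inactive one. Comparing $t$ with the nearest even integer gives

$$
\Psi_\eta(t)\le\Psi_\eta(2n)-\frac{\kappa^2}{4}|t-2n|. \tag{11}
$$

In particular, $W_\eta$ is integrable, and so it is admissible. Put $p_\eta=(1-\Delta)^{a+1}W_\eta$. By Proposition 1 and (11), the pair $(p_\eta,\Psi_\eta)$ satisfies (4).

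**To prove Lemma 1, it remains to find $\eta\in\mathcal K_n$ with $M[p_\eta]=M[p_0]$.**

### 6.2. The fields at the higher temperatures

Let $j\ge1$ and $\eta\in\mathcal K_n$. Write $P_j,Q_j$ for the functions in Proposition 1 associated with $W_\eta$ and $\tau_j$.

The bounds on $\Psi_\eta^+$ give $\Psi_\eta(s)-\Psi_\eta(t)\le1+3|s-t|/(4\tau_J)$. Also $k_{\tau_j}*p_\eta\ge cW_\eta$ by (7). Therefore

$$
\pi_x(x'):=\frac{k_{\tau_j}(x-x')p_\eta(x')}{(k_{\tau_j}*p_\eta)(x)}
\le\exp\Big(2L-\frac{|x'-x|}{4\tau_J}\Big),
\qquad \ell_{\tau_j}\le CL. \tag{12}
$$

For $t\ge0$, let $m_j^\eta(t)$ be a maximizer over $s\ge0$ of

$$
F(s)=\Psi_\eta(s)-|s-t|/\tau_j.
$$

We compute it cell by cell. In these computations we translate the cell to $[0,2]$ and drop the index $i$.

If $t\in[1,2]$, then $\Psi_\eta(t)=\Psi_\eta^+(t)$. Thus $F(s)\le F(t)-c|s-t|$ and $m_j^\eta(t)=t$.

If $t\in[0,1]$, then

$$
F(s)\le\max_{v\in\{0,s_*,1\}}\big(F(v)-c|s-v|\big).
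$$

For $s\in[0,1]$, this follows by moving uphill to a peak. For other $s$, it follows from the Lipschitz bound on $\Psi_\eta^+$. With $u=\beta-\kappa^3$, the peaks compare as follows:

$$
\begin{aligned}
F(1)-F(0)&=\frac2{\tau_j}\Big(t-s_j+\frac{\tau_j\alpha}{2}\Big),\\
F(s_*)-F(1)&=u-(1-s_*)\Big(\frac1{\tau_1}-\frac1{\tau_j}\Big)-\frac2{\tau_j}(t-s_*)_+.
\end{aligned} \tag{13}
$$

There are two cases.

- If $j\ge2$ or the cell is inactive, the second difference is at most $-\kappa^3/2$. The maximizer switches from $0$ to $1$ at $t=s_j-\tau_j\alpha/2$.
- If $j=1$ and the cell is active, then $u\ge A_2\kappa^2/2$. The maximizer switches from $0$ to $s_*$ at $t=s_1-\tau_1(\alpha+u)/2$. It switches from $s_*$ to $1$ at $t=s_*+\tau_1u/2$.

Call the peaks and switching points *exceptional*. Their number per cell is bounded.

**Lemma 2 (Large-scale limit).** *Fix $\delta>0$. Uniformly over $t$ at distance at least $\delta$ from the exceptional points,*

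$$
\frac{V_{\tau_j}[p_\eta](Lt)}L=m_j^\eta(t)-t+o(1),
\qquad
\frac{|V_{\tau_j}[p_\eta](Lt)|}{L\,(1+P_j(Lt))}=o(1).
$$

*Proof.* Use the untranslated coordinate $t$, and write $m=m_j^\eta(t)$. On a first half, (13) shows that the best peak beats the others by at least $c\min(\delta,\kappa^3)$. On either half we therefore have

$$
F(s)\le F(m)-c'|s-m|\qquad(s\ge0),
$$

where $c'>0$ depends on $\delta$ and $\kappa$, but not on $L$, $n$, $\eta$ or $t$.

Write $x=Lte$ with $|e|=1$, and $x'=Lv$. Put $D(v)=|v-te|-\big||v|-t\big|\ge0$. Then

$$
\log\big(k_{\tau_j}(x-x')p_\eta(x')\big)=L\big(F(|v|)-D(v)\big)+O(\sqrt L).
$$

Integration over the unit ball about $Lme$ gives

$$
(k_{\tau_j}*p_\eta)(x)\ge\exp\big(LF(m)-O(\sqrt L)\big).
$$

By (12), the region $|v-te|>C$ contributes $o(1)$ to both the mass and the mean of $v-te$ under $\pi_x$. The remaining region has volume $O(L^d)$ in $x'$. It follows that, with $\pi_x$-probability $1-o(1)$,

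$$
\big||v|-m\big|+D(v)\le L^{-1/4}.
$$

On this event,

$$
0\le2t(|v|-v\cdot e)=|v-te|^2-(|v|-t)^2\le CD(v).
$$

The origin is exceptional, so $t\ge\delta$. Hence $v\cdot e=m+o(1)$, which proves the first claim.

On a second half, $m=t$ and the second claim follows from the first. On a first half, $|m-t|\ge\delta$, so $F(m)\ge F(t)+c'\delta$. The lower bound on the convolution and (7) then show that $P_j\to\infty$. Meanwhile $|V_{\tau_j}|\le CL$ by (12). ∎

Define

$$
H_\eta(t)=\sum_{j=1}^Jc_j\big(m_j^\eta(t)-m_j^0(t)\big).
$$

This step function vanishes on second halves. In an inactive cell, $\int|H_\eta|\le C\kappa^4$. In an active cell, up to endpoints,

$$
H_\eta(t)=
\begin{cases}
c_1s_*,& s_1-\tau_1(\alpha+u)/2<t<s_1,\\
-c_1(1-s_*),& s_1<t<s_*+\tau_1u/2,\\
c_j,& s_j-\tau_j\alpha/2<t<s_j\quad(2\le j\le J),\\
0,&\text{otherwise}.
\end{cases} \tag{14}
$$

These intervals are disjoint for small $\kappa$.

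### 6.3. Solving for the slope

Fix $\bar\eta\in\mathcal K_n$, and from now on let $P_j,Q_j$ be associated with $W_{\bar\eta}$. Put $z_0=1-\operatorname{div}y_0-|y_0|^2$. We seek a radial field $\eta$ and a radial function $\zeta$ such that

$$
\frac{y_0+\eta}{z_0-\zeta}
+\varepsilon\sum_{j=1}^Jc_j\frac{y_0+\eta+Q_j}{z_0-\zeta+P_j}
=\frac{M[p_0]}{2a}, \tag{15}
$$

$$
\zeta=\operatorname{div}\eta+2y_0\cdot\eta+|\eta|^2. \tag{16}
$$

If a solution has $\eta=\bar\eta$, then (16) says that $z_0-\zeta=(1-\Delta)W_\eta/W_\eta$. By (7), equation (15) is then exactly $M[p_\eta]=M[p_0]$.

**Lemma 3 (The solution map).** *There are constants $K_0,K$ such that (15)–(16) has a unique radial solution with $\|\zeta\|_N\le K_0\kappa$. It satisfies $\|\eta\|_N\le K\kappa$. The map $T:\bar\eta\mapsto\eta$ is continuous on $\mathcal K_n$ for locally uniform convergence.*

*Proof.* Put $\delta_2=(1-\sigma^2)/4$, so that $z_0\ge2\delta_2$ for large $L$. Put $b=y_0/z_0$. This field is bounded, and $\|\nabla b\|_N\le CL^{-1/2}$.

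For the moment, regard $\zeta\in[-\delta_2,\delta_2]$ as an independent variable, and write $z=z_0-\zeta$. Define

$$
S=z\sum_{j=1}^J\frac{c_j}{z+P_j},\qquad
E=\varepsilon\sum_{j=1}^Jc_j\Big(\frac{y_0+Q_j}{z+P_j}-\frac{V_{\tau_j}[p_0]}{2a}\Big).
$$

Multiplying (15) by $z$ turns it into $(1+\varepsilon S)\eta+b\zeta+zE=0$. Equivalently,

$$
\eta=-b\zeta+G(x,\zeta),\qquad
G=\frac{\varepsilon Sb\zeta-zE}{1+\varepsilon S}. \tag{17}
$$

By (8), the derivatives of $(z+P_j)^{-1}$ in $(x,\zeta)$ up to order $N+1$ are at most $C/(1+P_j)$. By (8) and (12), those of $Q_j$ and $\operatorname{div}Q_j$ up to order $N$ are at most $CL(1+P_j)$. The same estimates apply to the functions associated with $W_0$. Since $\varepsilon L=\kappa$,

$$
\|G\|_N+\|\partial_\zeta G\|_N+\|\operatorname{div}_xG\|_N\le C\kappa \tag{18}
$$

on $\mathbb R^d\times[-\delta_2,\delta_2]$. The constant does not depend on $K$, because so far we have only used that $K\kappa$ is small.

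Substituting (17) into (16) gives a scalar equation:

$$
(1+2y_0\cdot b)\zeta+(b-\partial_\zeta G)\cdot\nabla\zeta
=-\zeta\operatorname{div}b+\operatorname{div}_xG+2y_0\cdot G+|G-b\zeta|^2. \tag{19}
$$

Note that $y_0\cdot b\ge0$. We solve (19) by the classical method of boundedness in a high norm and contraction in a low norm [10].

Given a radial $\tilde\zeta$ with $\|\tilde\zeta\|_N\le K_0\kappa$, evaluate $\partial_\zeta G$ and the right side of (19) at $\tilde\zeta$. Proposition 2 applies to the resulting linear equation. Its solution is radial by uniqueness, and

$$
\|\zeta\|_N\le C\big(\kappa+K_0\kappa L^{-1/2}+(1+K_0)^2\kappa^2\big).
$$

Take $K_0=2C$. For small $\kappa$ and large $L$, the ball is mapped into itself.

Next, subtract the equations for two inputs. Using (18), the bound on $\nabla\zeta$, and the supremum estimate in Proposition 2, we get

$$
\|\zeta_1-\zeta_2\|_0\le C\big((1+K_0)\kappa+L^{-1/2}\big)\|\tilde\zeta_1-\tilde\zeta_2\|_0.
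$$

The ball is complete for $\|\cdot\|_0$, so there is a unique fixed point. By (17), $\|\eta\|_N\le C(1+K_0)\kappa$. This defines $K$.

For continuity, let $\bar\eta_l\to\bar\eta$ in $\mathcal K_n$. The functions $W_{\bar\eta_l}$ and their gradients converge pointwise. For fixed $L$ and $n$, they are uniformly bounded by (11). Since $\mu$ and $\mu'$ are finite, the corresponding $P_j,Q_j$ converge pointwise.

Every subsequence of the solutions has a further subsequence converging locally in $C^1$. Its limit solves (15)–(16) for $\bar\eta$ and satisfies the same norm bounds. Uniqueness now gives $T\bar\eta_l\to T\bar\eta$. ∎

### 6.4. The sign of the slope correction

**Lemma 4.** *Let $\eta=T\bar\eta$. There is a function $\omega$ with $c\le\omega\le C$ such that, uniformly over intervals $I$ contained in a cell,*

$$
\int_I\eta(Lt)\,dt=-\kappa\int_I\omega(t)H_{\bar\eta}(t)\,dt+o(1). \tag{20}
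$$

*Proof.* Evaluate $z$, $E$ and $G$ along the solution $\zeta$. Write $\bar V_j=V_{\tau_j}[p_{\bar\eta}]$ and $\bar z=(1-\Delta)W_{\bar\eta}/W_{\bar\eta}$. By (7),

$$
\frac{y_0+Q_j}{z+P_j}-\frac{\bar V_j}{2a}
=\frac{(\bar z-z)\bar V_j/(2a)-\bar\eta}{z+P_j}.
$$

Fix $\delta>0$, and suppose $t$ is at distance at least $\delta$ from the exceptional points of both $\bar\eta$ and $0$. By Lemma 2, the last display is $o(L)$ at radius $Lt$. The same lemma then gives $E=\kappa H_{\bar\eta}(t)/(2a)+o(1)$. Since $G=-zE+O(\varepsilon)$,

$$
G(Lt)=-\frac{\kappa z(Lt)}{2a}H_{\bar\eta}(t)+o(1). \tag{21}
$$

In the radial variable $\rho>0$, equations (16) and (17) read

$$
b\eta'+r\eta=G,\qquad r=1+b\Big(2y_0+\eta+\frac{d-1}{\rho}\Big).
$$

Since $b(0)=0$, we have $|b|/\rho\le CL^{-1/2}$. Also $by_0\ge0$ and $|b\eta|\le CK\kappa$. Hence $1/2\le r\le C$.

The flow $X_s$ of $-b$ preserves $(0,\infty)$. As in (9),

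$$
\eta(\rho)=\int_0^\infty\exp\Big(-\int_0^sr(X_{s'}(\rho))\,ds'\Big)G(X_s(\rho))\,ds.
$$

Define $\omega(t)$ by the same integral at $\rho=Lt$, with $z/(2a)$ in place of $G$. Then $c\le\omega\le C$.

Times $s>\sqrt L$ contribute $o(1)$ to both integrals. For earlier times, $|X_s(Lt)/L-t|=o(1)$. The function $H_{\bar\eta}$ is constant between exceptional points. So (21) yields

$$
\eta(Lt)=-\kappa\omega(t)H_{\bar\eta}(t)+o(1)
$$

at distance at least $2\delta$ from them. The omitted set has length at most $C\delta$ in each cell, and both $\eta$ and $\omega H_{\bar\eta}$ are bounded. Let $L\to\infty$ and then $\delta\to0$. ∎

### 6.5. The fixed point

We show that $T$ maps $\mathcal K_n$ into itself. Lemma 3 gives the norm bound. In a given cell, let $\alpha,\beta$ be the increments of $\bar\eta$, and let $\alpha',\beta',\gamma'$ be those of $T\bar\eta$. By (20),

$$
\alpha'=-\kappa\int_0^1\omega H_{\bar\eta}+o(1),\qquad
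\beta'=\kappa\int_{s_*}^1\omega H_{\bar\eta}+o(1),\qquad
\gamma'=o(1).
$$

Thus $|\gamma'|\le\kappa^4$ for large $L$. In an inactive cell,

$$
|\alpha'|,|\beta'|\le C\kappa^5+o(1)\le\kappa^4.
$$

In an active cell, $A_1\kappa\le\alpha\le K\kappa$ and $0<u\le A_3\kappa^2$. By (14), $H_{\bar\eta}$ is a negative constant on the fixed interval $(s_1,s_*)$. It is positive on a set of length $O(\alpha+u)$. Hence

$$
\alpha'\ge c\kappa-CK\kappa^2-CA_3\kappa^3-o(1).
$$

On $(s_*,1)$, the positive intervals have total length between $c\alpha$ and $C\alpha$. This is where $J\ge2$ is used. The negative part has length $\tau_1u/2$. Hence

$$
cA_1\kappa^2-CA_3\kappa^3-o(1)\le\beta'\le CK\kappa^2+o(1).
$$

With the constants $c,C$ of these two displays, choose

$$
A_1=c/4,\qquad A_2=cA_1/2,\qquad A_3=2CK.
$$

For small $\kappa$, and then large $L$, we obtain $\alpha'\ge A_1\kappa$ and $A_2\kappa^2\le\beta'\le A_3\kappa^2$. None of these choices depends on $n$.

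The Schauder–Tychonoff theorem [11] states that a continuous self-map of a nonempty compact convex subset of a Hausdorff locally convex space has a fixed point. So $T$ has a fixed point $\eta_n\in\mathcal K_n$. By Section 6.3, $M[p_{\eta_n}]=M[p_0]$. Taking $\tilde q_n=p_{\eta_n}$ and $\Theta_n=\Psi_{\eta_n}$ proves Lemma 1, and with it Theorem 1. ∎

### 6.6. Sums with equal weights

**Corollary 1.** *Let $d\ge1$ and $1<\tau_1<\tau_2$. There is $\delta>0$ such that the following holds for all large $m$. For any temperatures $t_1,\dots,t_m\in[1,1+\delta]$, the unweighted sum*

$$
V_{t_1}+\dots+V_{t_m}+V_{\tau_1}+V_{\tau_2}
$$

*admits densities satisfying (3), with $\tau_0=1$ and $L=\kappa m$.*

*Proof.* Divide the sum by $m$, so that $\varepsilon=1/m$. For admissible $W$ we have $B_1*W\le CW$. At a temperature in $[1,1+\delta]$, the series for $\mu$ and $\mu'$ therefore give $\mu*W+U\le C\delta W$. By the proof of Proposition 1,

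$$
\|P\|_{N+1}+\|Q\|_N+\|\operatorname{div}Q\|_N\le C\delta.
$$

Replace the first term of (15) by the average of the $m$ corresponding expressions $(y_0+\eta+Q)/(z_0-\zeta+P)$, and use the new sum on the right side. The equation is still affine in $\eta$, and $G$ changes by $O(\delta)$ in the norms of (18). Thus (20) acquires an additional error $O(\delta)$. For $\delta\le\kappa^5$, the conclusions of Lemma 3 and Section 6.5 are unchanged. ∎

## 7. Restoring identifiability with Gaussian kernels and gradient fields

Let $K_j$ be the density of $\mathcal N(0,\tau_j^2I)$. With this kernel, the field (1) equals $\tau_j^2\nabla\log(K_j*p)$. The sum (2) then has the form

$$
M^\nabla[p]=\sum_{j=0}^J\theta_j\nabla\log(K_j*p),\qquad\theta_j>0,
$$

with $\theta_j=w_j\tau_j^2$. For $K_j=k_{\tau_j}$, the same formula is a sum of the kernel-gradient fields of [5].

**Theorem 2.** *Let the $K_j$ be all Gaussian or all Laplace kernels, with $\tau_0<\dots<\tau_J$. Let $p,q$ be any probability measures on $\mathbb R^d$ with $M^\nabla[p]=M^\nabla[q]$ almost everywhere. Then $p=q$ in each of the following cases:*

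1. *$\theta_0>\theta_1+\dots+\theta_J$;*
2. *$J=1$;*
3. *the kernels are Gaussian, and $\theta_0,\dots,\theta_J$ are linearly independent over $\mathbb Q$.*

*In particular, Gaussian drifting with any number of temperatures is identifiable for Lebesgue-almost all weights.*

*Proof.* In both families, $K_0\le CK_j$. Moreover $K_j=\Lambda_j*K_0$ for a probability measure $\Lambda_j$ with positive Fourier transform. For Gaussian kernels this is clear. For Laplace kernels, scaled so that $\tau_0=1$, the proof of Proposition 1 gives $\Lambda_j=\tau_j^{-2a}(\delta_0+B_1*\mu)$.

Put $f_j=K_j*p$ and $g_j=K_j*q$. Their logarithms are locally Lipschitz, so $\sum_j\theta_j\log(g_j/f_j)$ is constant. Choose $\lambda>0$ such that

$$
\sum_{j=0}^J\theta_ju_j=0,\qquad u_j:=\log(\lambda g_j/f_j). \tag{22}
$$

It suffices to show that $u_0$ is constant. Indeed, this gives $f_0=g_0$ because both have integral one, and then $p=q$ because $\widehat K_0>0$. We may assume $J\ge1$.

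*Case 1.* Let $\vartheta=(\theta_1+\dots+\theta_J)/\theta_0<1$, and put

$$
I_+(s)=\int_{\{u_0>s\}}\lambda g_0,\qquad I_-(s)=\int_{\{u_0<-s\}}f_0.
$$

Take $s$ so large that $s/\vartheta\ge s+\log2$. If $u_0(x)>s$, then (22) gives some $j\ge1$ with $u_j(x)<-s/\vartheta$. At such a point,

$$
\lambda g_0\le C\lambda g_j\le Ce^{-s/\vartheta}f_j
\le2Ce^{-s/\vartheta}(f_j-e^s\lambda g_j)_+.
$$

Convolution with $\Lambda_j$ cannot increase the integral of a positive part. Hence

$$
I_+(s)\le2CJe^{-s/\vartheta}\int(f_0-e^s\lambda g_0)_+
\le2CJe^{-s/\vartheta}I_-(s).
$$

The same inequality holds with $I_+$ and $I_-$ exchanged. Both therefore vanish for large $s$, so $u_0$ is bounded. Convolution preserves bounds on a ratio, so $\|u_j\|_0\le\|u_0\|_0$. Now (22) gives $\|u_0\|_0\le\vartheta\|u_0\|_0$, and $u_0=0$.

*Case 2.* Put $v=\lambda g_0-f_0\in L^2$. By (22), $v\cdot(\Lambda_1*v)\le0$ everywhere. Plancherel's theorem gives $\int|\widehat v|^2\widehat\Lambda_1\le0$, so $v=0$.

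*Case 3.* Restrict $f_j$ and $g_j$ to a line. They extend to entire functions of a complex variable $w$, bounded by $C\exp(|\operatorname{Im}w|^2/(2\tau_j^2))$. The derivative of (22) extends to the meromorphic identity

$$
\sum_j\theta_j\Big(\frac{g_j'}{g_j}-\frac{f_j'}{f_j}\Big)=0.
$$

Taking residues at any point gives $\sum_j\theta_j(\operatorname{ord}g_j-\operatorname{ord}f_j)=0$. By rational independence, $f_j$ and $g_j$ have the same zeros, with multiplicity.

By Hadamard's factorization theorem [12], two nonzero entire functions of order at most two with the same zeros differ by a factor $e^{\Pi}$, where $\Pi$ is a polynomial of degree at most two. So $u_j$ is at most quadratic on every line. Being smooth, it is a polynomial of degree at most two on $\mathbb R^d$.

Since $\int e^{-u_j}g_j<\infty$, the negative part of $u_j$ is integrable against $g_j$, and hence against $g_0$. Relation (22) then makes every $u_j$ integrable against $g_0$. Symmetrically, the positive part of $u_j$ is integrable against $f_j$, and every $u_j$ is integrable against $f_0$.

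Centered Gaussian convolution changes a quadratic polynomial only by a constant. The Fubini–Tonelli theorem therefore gives

$$
\int u_j(g_j-f_j)=\int u_j(g_0-f_0).
$$

Multiplying by $\theta_j$, summing, and using (22), we obtain

$$
\sum_{j=0}^J\theta_j\int(g_j-f_j)\log\frac{g_j}{f_j}=0.
$$

Every integrand is nonnegative, so $f_0=g_0$. ∎
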